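\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}[2]{d_{\mathsf{TV}}(#1,#2)}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Mhat}{\widehat{\M}}
\newcommand{\Dhat}{\widehat{\D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\VOPT}{\mathrm{VOPT}}
\newcommand{\ROB}{\mathrm{ROB}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\VRev}{\mathrm{VRev}}
\newcommand{\tA}{\mathsf{A}}
\newcommand{\tB}{\mathsf{B}}
\newcommand{\tC}{\mathsf{C}}
\newcommand{\hi}{\mathsf{hi}}
\newcommand{\lo}{\mathsf{lo}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{On the Fragility of Ex-Post Individually Rational\\
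Bayesian Mechanisms under Total Variation Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bayesian incentive compatible (BIC), ex-post individually rational mechanisms whose prior is perturbed by $\delta$ in total variation (TV) distance. Makur et al.\ (\cite{MMPT23}, NeurIPS 2023) showed that such a mechanism keeps its performance and stays approximately truthful for all but a small fraction of types. We prove that extending the guarantee to \emph{all} types has a cost that need not vanish with $\delta$, even if the designer knows the new prior, and we identify this cost exactly. For finitely supported priors, type spaces without isolated points, and bounded, concave, continuous objectives, the worst BIC optimum in a TV ball converges as $\delta\to0$ to the optimum over \emph{veto incentive compatible} mechanisms: those that remain truthful when an agent may lie and then walk away. For revenue, we show that (i) with two additive agents and two items, the optimum can drop by a constant at a prior arbitrarily close to the product of its marginals; (ii) with two agents, one item, values in $[1,h]$, and rebates of size polynomial in $h$ allowed, an arbitrarily small perturbation can divide the optimum by $\Omega(\log\log h)$; and (iii) this factor is tight for single-item auctions with any number of agents.
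\end{abstract}

\section{Introduction}\label{sec:intro}

A Bayesian mechanism uses its prior twice. The prior tells the designer which type profiles matter for the objective, and it tells each agent what to expect from the others. Since priors are estimated, we would like a small error in the prior to have a small effect on both counts.

For independent agents this is the case. Brustle, Cai and Daskalakis~\cite{BCD20} show that optimal revenue is continuous in total variation (TV) distance among product priors. They also show that a Bayesian incentive compatible (BIC) and ex-post individually rational (ex-post IR) mechanism can be made $\eps$-BIC for all nearby product priors at a small loss. Makur, Mertzanidis, Psomas and Terzoglou~\cite{MMPT23} treat arbitrary correlated priors and arbitrary bounded objectives, with a weaker conclusion. Their mechanisms are $(\eps,q)$-BIC, meaning that types of total probability $q$ receive no incentive guarantee. For product priors they give a self-reduction that removes $q$. It is tempting to think that $q$ can always be removed, because the exceptional types are rare and contribute almost nothing to the objective.

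In this work we show that it cannot, and we determine what can be guaranteed instead. The obstruction comes from ex-post IR. A BIC mechanism may deter a lie by making it profitable against some opponents and costly against others. A rare type who expects only the first kind of opponent is not deterred, so she must be given a rent. Under ex-post IR that rent carries no downside, and a common type with the same values can collect a share of it by imitating her. The size of this share does not depend on how rare she is. In effect, rare types give every agent the option to lie and then walk away from the unfavorable outcomes.

\paragraph{Our Contributions.}
We consider $n$ agents with private values for bundles of $m$ items. As in~\cite{MMPT23}, values lie in $[0,H]$, payments lie in $[-H,H]$, and mechanisms are ex-post IR. All priors have finite support. Our lower bounds hold against a designer who knows the perturbed prior and may design a new mechanism for it.

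Section~\ref{sec:robust} starts with Lemma~\ref{lem:twins}, which turns the observation above into a reduction. It leads to our characterization (\textbf{Theorem~\ref{thm:char}}). If the type spaces have no isolated points and the objective is bounded, concave and continuous, then
\[
\lim_{\delta\to0}\ \inf_{\TV{\D}{\Dhat}\le\delta}\OPT(\Dhat)=\VOPT(\D).
\]
Here $\OPT$ is the BIC optimum, and $\VOPT$ is the optimum over \emph{veto incentive compatible} (VIC) mechanisms, in which lying is unprofitable even for an agent who can reject her outcome. Consequently, the BIC optimum is TV-continuous at $\D$ if and only if some optimal mechanism for $\D$ is VIC (\textbf{Corollary~\ref{cor:cont}}). We also show that a designer who starts from a VIC mechanism and knows the perturbed prior can remove $q$ at a rate that is independent of the number of types and items (\textbf{Theorem~\ref{thm:uniform}}).

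In Section~\ref{sec:apps} we measure the loss for revenue. With two additive agents and two items, a prior can be arbitrarily close to the product of its marginals and yet have optimal revenue smaller by a constant, even when a small constant incentive error is allowed (\textbf{Theorem~\ref{thm:product}}). The good mechanism in this example is deterministic and never pays the agents. It follows that $(\eps,q)$-BIC cannot be strengthened to $\eps$-BIC in Theorems~2 and~3 of~\cite{MMPT23}, and that their self-reduction does not extend to correlated priors.

Finally, we determine the worst-case loss in single-item auctions with values in $[1,h]$. With two agents and $H\ge h^3$, changing the belief of one arbitrarily rare type can reduce the optimal revenue from $\Omega(\log\log h)$ to $O(1)$ (\textbf{Theorem~\ref{thm:lower}}). So not even a constant fraction of revenue is robust. The good mechanism here pays rebates. In the other direction, for any number of agents, VIC mechanisms obtain an $\Omega(1/\log\log h)$ fraction of the BIC optimum (\textbf{Theorem~\ref{thm:upper}}), so the factor is tight.

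\paragraph{Related Work.}
The closest papers are~\cite{BCD20} and~\cite{MMPT23}. The latter includes an example in which a \emph{fixed} mechanism acquires an incentive error linear in $\delta$. Our lower bounds apply to all mechanisms and do not vanish with $\delta$. The full surplus extraction theorem of Cr\'emer and McLean~\cite{CM88} implies that optimal revenue can jump \emph{upward} near a product prior, but this needs interim IR and unbounded payments. The jumps we find are downward and occur with bounded payments. Conitzer et al.~\cite{CFPS20} ask whether $\eps$-BIC to BIC transformations fail for correlated private types. Theorem~\ref{thm:product} gives such a failure under ex-post IR when interim regret is small on average over types; we do not settle their question for regret that is small for every type.

Veto incentive compatibility is not a new notion. It was studied by Forges~\cite{For99} in bilateral trade, and Compte and Jehiel~\cite{CJ09} show how veto constraints differ from ex-post participation constraints in bargaining with correlated types. In those papers the right to walk away is part of the model. Here agents have no such right, and the constraint is forced by robustness. We are not aware of an earlier derivation of this kind. Robustness to much larger families of beliefs is known to lead, in many settings, to ex-post or dominant-strategy constraints~\cite{BM05,CE07}; see also~\cite{BCT26} for revenue guarantees when only the expectation of an order statistic is known.

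Fu, Liaw, Lu and Tang~\cite{FLLT18} show that, under ex-post IR, BIC revenue can exceed dominant-strategy revenue by an unbounded factor. The construction in Theorem~\ref{thm:lower} builds on their Example~1, from which we take the equal-revenue values, the allocation that grows logarithmically in the value, and the rebate paid on a rare signal. Their mechanism is VIC, because a liar never receives the rebate. It therefore separates VIC from dominant strategies and does not separate BIC from VIC. We make the signal noisy and then bound \emph{every BIC mechanism} for a nearby prior.

Our positive results use several standard tools. We extend mechanisms to new types as in~\cite{DFK11,MMPT23}, make incentives strict with random prices~\cite{BDM64}, and iterate beliefs as in the literature on approximate common knowledge~\cite{MS89,KM97}. Theorem~\ref{thm:upper} uses the lookahead idea of Ronen~\cite{Ron01} and a price-discounting argument (see, e.g.,~\cite{CHK07}).

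\section{Preliminaries}\label{sec:prelims}

A type of agent $i\in[n]$ is a valuation $t_i:2^{[m]}\to[0,H]$ with $t_i(\emptyset)=0$. It belongs to a set $\T_i$, which we equip with the sup norm. The usual type spaces, such as all additive, all unit-demand, or all monotone valuations bounded by $H$, have no isolated points. An allocation gives the agents disjoint bundles and may leave items unsold; $\mathcal X$ is the set of allocations.

A \emph{prior} $\D$ is a finitely supported distribution on $\prod_i\T_i$. We write $\T_i(\D)$ for the support of its marginal $\D_i$, and $\T(\D)=\prod_i\T_i(\D)$. The \emph{belief} $\D_{|t_i}$ is the distribution of $t_{-i}$ given $t_i$. Let $\mu(\D)>0$ be the least value of $\D_i(t_i)$ over all $i$ and $t_i\in\T_i(\D)$.

A mechanism for $\D$ is a pair $\M=(x,p)$ with $x:\T(\D)\to\Delta(\mathcal X)$ and $p:\T(\D)\to[-H,H]^n$. Our lower bounds also apply, by restriction, to mechanisms that accept more reports. When the reports are $s$, an agent of type $t_i$ has utility
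\[
u_i(t_i;s)=\E_{S\sim x(s)}[t_i(S_i)]-p_i(s)\in[-H,2H].
\]
Convex combinations of mechanisms are taken pointwise, and $z^+=\max\{z,0\}$.

\paragraph{Incentives and Participation.}
A mechanism is \emph{ex-post IR} if $u_i(t_i;t)\ge0$ for all $i$ and $t\in\T(\D)$. It is \emph{$\eps$-BIC} for $\D$ if, for all $i$ and $t_i,s_i\in\T_i(\D)$,
\begin{equation}\label{eq:bic}
\E_{t_{-i}\sim\D_{|t_i}}\big[u_i(t_i;s_i,t_{-i})-u_i(t_i;t_i,t_{-i})\big]\le\eps .
\end{equation}
It is \emph{$(\eps,q)$-BIC} if, for each agent, the types that violate~\eqref{eq:bic} for some $s_i$ have total probability at most $q$.

\begin{definition}[Veto incentive compatibility, cf.~\cite{For99,CJ09}]
The \emph{veto gain} of type $t_i$ from report $s_i$ is
\[
G_i(t_i,s_i)=\E_{t_{-i}\sim\D_{|t_i}}\big[u_i(t_i;s_i,t_{-i})^+-u_i(t_i;t_i,t_{-i})\big].
\]
An ex-post IR mechanism is \emph{$\eps$-VIC} for $\D$ if all veto gains are at most $\eps$.
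\end{definition}

We omit $\eps$ when it is zero. The positive part lets the agent see her lottery and payment, and then leave with nothing before the lottery is drawn. Among ex-post IR mechanisms, dominant-strategy incentive compatibility (DSIC) implies VIC, and $\eps$-VIC implies $\eps$-BIC. Veto gains are convex functions of the mechanism, and under ex-post IR they are at most $2H$.

\paragraph{Objectives.}
An objective $\Ocal$ assigns to each type profile and each outcome in $\Delta(\mathcal X)\times[-H,H]^n$ a number in a fixed interval of length $V$. Write $\Ocal(\M,\D)=\E_{t\sim\D}[\Ocal(t,\M(t))]$. We call $\Ocal$ \emph{admissible} if it is concave and continuous in the outcome for every $t$. Revenue and welfare are admissible.

For admissible $\Ocal$, let $\OPT^\eps(\D)$ and $\VOPT^\eps(\D)$ be the maxima of $\Ocal(\M,\D)$ over ex-post IR mechanisms that are $\eps$-BIC and $\eps$-VIC, respectively. For revenue we write $\Rev^\eps$ and $\VRev^\eps$. The ex-post IR mechanisms for $\D$ form a compact set, on which the objective and the constraints are continuous. Hence both maxima are attained, and both are right-continuous in $\eps$.

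\paragraph{Total Variation Distance.}
For finitely supported distributions, $\TV PQ=\frac12\|P-Q\|_1$. Given priors $\D$ and $\Dhat$, let $\beta_i(t_i)=\TV{\D_{|t_i}}{\Dhat_{|t_i}}$, with $\beta_i(t_i)=1$ if $t_i$ is possible under only one of them. The following facts are essentially Lemmas~2 and~3 of~\cite{MMPT23}.

\begin{lemma}\label{lem:tv}
(a) If $f$ takes values in an interval of length $V$, then $|\E_Pf-\E_Qf|\le V\,\TV PQ$.

(b) If $\TV\D\Dhat\le\delta$, then $\beta_i$ has expectation at most $2\delta$ under both $\D_i$ and $\Dhat_i$. In particular, $\beta_i(t_i)\le2\delta/\mu(\D)$ for all $t_i\in\T_i(\D)$.
\end{lemma}

\begin{proof}
Part (a) is standard. For (b), the triangle inequality gives
\[
2\D_i(t_i)\beta_i(t_i)\le\|\D(t_i,\cdot)-\Dhat(t_i,\cdot)\|_1+|\D_i(t_i)-\Dhat_i(t_i)|\le2\|\D(t_i,\cdot)-\Dhat(t_i,\cdot)\|_1 ,
\]
and this also holds when $\Dhat_i(t_i)=0$. Sum over $t_i$. The case of $\Dhat_i$ is symmetric.
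\end{proof}

\section{The Limits of Robustness Under Total Variation Distance}\label{sec:robust}

This section identifies what survives a small perturbation when every type must be incentivized. Omitted proofs are in Appendix~\ref{app:robust}. The key lemma says that a few rare types suffice to turn BIC constraints into VIC constraints.

\begin{lemma}\label{lem:twins}
Suppose that no $\T_i$ has an isolated point. For every prior $\D$ and $\xi\in(0,1)$ there is a prior $\Dhat$, with $\TV\D\Dhat\le\xi$ and $\T(\D)\subseteq\T(\Dhat)$, that has the following property. For every $\eps\ge0$, if a mechanism is ex-post IR and $\eps$-BIC for $\Dhat$, then its restriction to $\T(\D)$ is $(2\eps+(12H+2)\xi)$-VIC for $\D$.
\end{lemma}

\begin{proof}
Consider the finitely many triples $(i,t_i,E)$ with $t_i\in\T_i(\D)$, $E\subseteq\prod_{j\ne i}\T_j(\D)$ and $\D_{|t_i}(E)>0$. For each triple choose a \emph{twin} $w\in\T_i\setminus\T_i(\D)$ with $\|w-t_i\|_\infty\le\xi$, so that the twins of each agent are distinct. This is possible because $t_i$ is not isolated.

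Define a prior $Q$ as follows. Choose a triple uniformly and give agent $i$ the corresponding twin. Draw $t_{-i}$ from $(1-\xi)\nu_E+\xi\nu$, where $\nu=\D_{|t_i}$ and $\nu_E$ is $\nu$ conditioned on $E$. Let $\Dhat=(1-\lambda)\D+\lambda Q$ with $\lambda=\xi\mu(\D)/2$. Under $\Dhat$, the belief of $t_i$ is within $\xi$ of $\nu$ by Lemma~\ref{lem:tv}(b), and the belief of the twin is within $\xi$ of $\nu_E$.

Take a mechanism that is ex-post IR and $\eps$-BIC for $\Dhat$, and fix $t_i,s_i\in\T_i(\D)$. Let $E$ be the set of $t_{-i}\in\prod_{j\ne i}\T_j(\D)$ with $u_i(t_i;s_i,t_{-i})>0$. If $\nu(E)=0$, the veto gain is nonpositive by ex-post IR. Otherwise let $w$ be the twin of $(i,t_i,E)$. A difference of utilities lies in $[-3H,3H]$. So, by Lemma~\ref{lem:tv}(a), the incentive constraints of $t_i$ under $\nu$ and of $w$ under $\nu_E$ hold with error $\eps'=\eps+6H\xi$. Therefore
\begin{align*}
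\E_\nu[u_i(t_i;t_i,t_{-i})]
&\ge\E_\nu[u_i(w;w,t_{-i})]-\eps'-\xi
&&\text{($t_i$ can report $w$)}\\
&\ge\nu(E)\,\E_{\nu_E}[u_i(w;w,t_{-i})]-\eps'-\xi
&&\text{(ex-post IR for $w$)}\\
&\ge\nu(E)\,\E_{\nu_E}[u_i(t_i;s_i,t_{-i})]-2\eps'-2\xi
&&\text{($w$ can report $s_i$)}\\
&=\E_\nu[u_i(t_i;s_i,t_{-i})^+]-2\eps'-2\xi .
\end{align*}
The first and third lines also use $\|w-t_i\|_\infty\le\xi$.
\end{proof}

\subsection{The Robust Optimum}

Define the \emph{robust optimum} at $\D$ by
\[
\ROB^\eps(\D)=\lim_{\delta\downarrow0}\ \inf\big\{\OPT^\eps(\Dhat):\TV\D\Dhat\le\delta\big\}.
\]
The limit exists by monotonicity. The mechanism is chosen after $\Dhat$, so no robustness theorem that produces ex-post IR and $\eps$-BIC mechanisms can promise more than this on a whole ball around $\D$.

\begin{theorem}[Characterization]\label{thm:char}
Suppose that no $\T_i$ has an isolated point and that $\Ocal$ is admissible. For every prior $\D$ and $\eps\ge0$,
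\[
\VOPT(\D)\le\ROB^\eps(\D)\le\VOPT^{2\eps}(\D).
\]
In particular, $\ROB(\D)=\lim_{\eps\downarrow0}\ROB^\eps(\D)=\VOPT(\D)$.
\end{theorem}

The upper bound follows from Lemma~\ref{lem:twins}. For the lower bound, we let each new type choose her favorite old report and cancel any outcome that would give her negative utility. This keeps ex-post IR. It also creates new deviations for the old types, but these are deviations that VIC already rules out.

\begin{corollary}\label{cor:cont}
Under the assumptions of Theorem~\ref{thm:char}, $\OPT$ is continuous at $\D$ in TV distance if and only if some optimal ex-post IR and BIC mechanism for $\D$ is VIC.
\end{corollary}

For revenue, Theorem~\ref{thm:char} also makes the robust optimum the value of a finite linear program. One replaces each positive part in the VIC constraints by an auxiliary variable.

\subsection{A Uniform Guarantee for VIC Mechanisms}

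The proof of Theorem~\ref{thm:char} needs $\delta$ to be small compared with the probability of the rarest type. Our next result has no such requirement, and it holds for every bounded objective.

\begin{theorem}[Robustness for VIC]\label{thm:uniform}
Let $\M$ be ex-post IR and VIC for $\D$, let $\TV\D\Dhat\le\delta$, and let $L\ge2$ be an integer. There is a mechanism $\Mhat$, depending on $\Dhat$, that is ex-post IR and $(8H/L)$-VIC for $\Dhat$, and such that for every bounded objective
\[
\Ocal(\Mhat,\Dhat)\ge\Ocal(\M,\D)-\big(1+(2nL)^L\big)V\delta .
\]
\end{theorem}

When $\delta$ is small enough in terms of $n$, the choice $L=\big\lfloor\frac{\ln(1/\delta)}{2\ln(2n\ln(1/\delta))}\big\rfloor$ gives a loss of at most $2V\sqrt\delta$. The incentive error is then $O\big(H\frac{\log n+\log\log(1/\delta)}{\log(1/\delta)}\big)$ for \emph{every} type. We do not claim that this rate is optimal.

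The difficulty is that repairing one type disturbs the types who expect to face her, and repairing those disturbs further types. We run this process for a random number of rounds, hidden from the agents. Each type is then unlikely to be on the frontier when it stops.

\section{Applications}\label{sec:apps}

We now show how large the gap between the optimum and the robust optimum can be for revenue. The two lower bounds each use the argument of Lemma~\ref{lem:twins} with a single rare type. In both, the two priors have full support on the same product set, so they meet the common-support hypothesis of~\cite[Theorem~2]{MMPT23}. Omitted proofs are in Appendix~\ref{app:apps}.

\subsection{Weakly Dependent Priors}

\begin{theorem}\label{thm:product}
Let $H\ge10$ and $0<\delta\le1/100$. There is a prior $\Dhat$ for two additive agents and two items, with values at most $10$, that is within TV distance $\delta$ of the product $\D^p$ of its marginals and satisfies
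\[
\Rev(\D^p)\ge\frac{33}4
\qquad\text{and}\qquad
\Rev^{1/30}(\Dhat)\le\frac{33}4-\frac1{10}.
\]
The first bound is achieved by a deterministic mechanism with nonnegative payments. Under $\Dhat$, this mechanism is $(0,\delta)$-BIC and also has revenue at least $33/4$.
\end{theorem}

\begin{proof}
Agent 1 has type $\tA=(1,5)$ or $\tB=(3,0)$, each with probability $(1-\delta)/2$, or type $\tC=(2,0)$ with probability $\delta$. Agent 2 has type $\hi=(0,10)$ or $\lo=(0,0)$. Under $\Dhat$, type $\hi$ has probability $1/2$ given $\tA$ or $\tB$, and probability $19/20$ given $\tC$. Its marginal probability is $\theta=\frac12+\frac9{20}\delta$, and $\TV\Dhat{\D^p}=\frac9{10}\delta(1-\delta)$.

\emph{The mechanism.} Type $\hi$ buys item 2 for $10$. Type $\tB$ buys item 1 for $3$. Type $\tA$ buys item 1 for $1$, and against $\lo$ she also buys item 2 for $5$. Types $\tC$ and $\lo$ get nothing and pay nothing. All truthful utilities are zero. The only misreport that can ever give positive utility is $\tA$. If agent 1 assigns probability $z$ to $\hi$, this report gives $2-5(1-z)$ to $\tB$ and $1-5(1-z)$ to $\tC$. Both are nonpositive for $z\le3/5$. So the mechanism is BIC for $\D^p$ and $(0,\delta)$-BIC for $\Dhat$. Its revenue is
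\[
2(1-\delta)+10\theta+\tfrac52(1-\delta)(1-z),
\]
with $z=\theta$ under $\D^p$ and $z=1/2$ under $\Dhat$. Both values are at least $33/4$.

\emph{The upper bound.} Take any mechanism that is ex-post IR and $\eps$-BIC for $\Dhat$. Let $U_\tB$ and $U_\tC$ be the interim utilities of $\tB$ and $\tC$. Let $x$ and $y$ be the probabilities that agent 1 receives items 1 and 2 at the profile $(\tA,\hi)$. By ex-post IR for $\tA$, type $\tC$ gets at least $x-5y$ by reporting $\tA$ against $\hi$, and at least $-5$ against $\lo$. Since $x-5y\le1$,
\[
U_\tC\ge\tfrac{19}{20}(x-5y)-\tfrac14-\eps\ge x-5y-\tfrac3{10}-\eps .
\]
By reporting $\tC$, type $\tB$ gets at least the truthful utility of $\tC$ against each opponent. These two utilities are nonnegative and $\tB$ gives each weight $1/2$, so $U_\tB\ge U_\tC/2-\eps$.

The optimal welfare under $\Dhat$ is $2+10\theta+\frac54(1-\delta)=\frac{33}4+\frac{13}4\delta$. At $(\tA,\hi)$, which has probability $(1-\delta)/4$, the mechanism loses welfare at least $1-x+5y$. Revenue is welfare minus utilities, so it is at most
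\[
\frac{33}4+\frac{13}4\delta-\frac{1-\delta}4\big(1-x+5y+2U_\tB\big)
\le\frac{33}4+\frac{13}4\delta-\frac{1-\delta}4\Big(\frac7{10}-3\eps\Big).
\]
For $\eps=1/30$ and $\delta\le1/100$, this is less than $\frac{33}4-\frac1{10}$.
\end{proof}

\paragraph{On Tightness of Earlier Results.}
Theorem~\ref{thm:product} limits three results of~\cite{MMPT23}.
\begin{itemize}
\item Their Theorem~2 cannot hold with $q=0$ and errors that vanish with $\delta$, even if the mechanism may be redesigned for $\Dhat$.
\item Their Theorem~3 gives one mechanism that is $(\eps,q)$-BIC and nearly optimal on a whole ball around a product prior. Any ex-post IR mechanism that is $\frac1{30}$-BIC for our $\Dhat$ earns at most $\Rev(\D^p)-\frac1{10}+4H\delta$ at the center $\D^p$, by Lemma~\ref{lem:tv}(a). So $q$ is needed there too.
\item Their Lemma~5 converts $(\eps,q)$-BIC into $O(\eps+nqH)$-BIC at a revenue loss of $nqV$, for product priors. For correlated priors, no conversion that keeps ex-post IR can have errors that vanish with $\eps$ and $q$.
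\end{itemize}

\subsection{Single-Item Auctions}

For one item and a product prior, the optimal auction is DSIC~\cite{Mye81}, and nothing is lost in the limit. For correlated priors, almost all revenue can be lost.

\begin{theorem}\label{thm:lower}
Let $r\ge1$ be an integer, $h=2^{2^r}$, $H\ge h^3$ and $\delta\in(0,1)$. There are priors $\D_\delta$ and $\Dhat_\delta$ for two agents and one item, with the same support and with values in $[1,h]$, such that $\TV{\D_\delta}{\Dhat_\delta}\le\delta$,
\[
\Rev(\D_\delta)\ge\frac{1-\delta}2\log_2\log_2h,
\qquad\text{and}\qquad
\Rev^\eps(\Dhat_\delta)\le5+3\eps\quad\text{for all }\eps\ge0 .
\]
There is also a two-agent prior $\D_0$ with values in $[1,h]$ such that $\Rev(\D_0)\ge\frac12\log_2\log_2h$ and $\VRev(\D_0)\le5$.
\end{theorem}

In the construction, agent 2 serves as a signal. Agent 1 is charged her reported value for her lottery, and most of the charge is refunded through a large rebate on a rare signal. This signal is twice as likely when her report is true. A low type does not chase a high type's rebate, because she would usually pay the high charge and get no refund. We perturb the belief of the lowest type so that she finds the rebate signals likely. Her rent then passes to all other types and cancels the benefit of the rebates.

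Our last result shows that this construction is optimal up to a constant factor.

\begin{theorem}\label{thm:upper}
Let $\D$ be a prior for one item and any number of agents, with $W=\E[\max_it_i]>0$. Then
\[
\Rev(\D)\le\Big(14+4\log_2\frac{W}{\VRev(\D)}\Big)\VRev(\D).
\]
If all values lie in $[1,h]$, then $W/\VRev(\D)\le1+\ln h$.
\end{theorem}

The proof replaces the payments of a BIC mechanism by per-unit prices that the agent may decline. It then groups the types by price, so that within a group no type wants a cheaper option.

By Theorems~\ref{thm:char}, \ref{thm:lower} and~\ref{thm:upper}, when $H\ge h^3$ the largest ratio between optimal and robust revenue, over single-item priors with values in $[1,h]$, is $\Theta(\log\log h)$ as $h\to\infty$. We do not know whether the ratio can be unbounded when payments must be nonnegative, or at product priors with several items. Theorem~\ref{thm:product} gives a constant gap with two items under both restrictions at once.

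\appendix

\section{Proofs missing from Section~\ref{sec:robust}}\label{app:robust}

Both positive results of Section~\ref{sec:robust} use the following construction.

\begin{definition}[Veto extension]\label{def:ext}
Let $\M$ be an ex-post IR mechanism for $\D$, with utilities $u_i$, and let $\Dhat$ be a prior. For each $i$, let $B_i\subseteq\T_i(\Dhat)$ contain $\T_i(\Dhat)\setminus\T_i(\D)$. Call agent $i$ \emph{active} at $t\in\T(\Dhat)$ if $t_j\notin B_j$ for all $j\ne i$. For $t_i\in\T_i(\Dhat)$ and $z\in\T_i(\D)$, let
\[
F_i(t_i,z)=\sum_{t_{-i}:\ i\text{ is active}}\Dhat_{|t_i}(t_{-i})\,u_i(t_i;z,t_{-i})^+ .
\]
Let $\tau_i(t_i)=t_i$ if $t_i\notin B_i$, and otherwise let $\tau_i(t_i)$ be a maximizer of $F_i(t_i,\cdot)$.

At reports $t$, the mechanism $\M[B]$ gives agent $i$ her bundle and payment from $\M(\tau_i(t_i),t_{-i})$ if she is active and $u_i(t_i;\tau_i(t_i),t_{-i})\ge0$. Otherwise she gets nothing and pays nothing.
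\end{definition}

If no report $t_i$ lies in $B_i$, the outcome is $\M(t)$. Otherwise at most one agent is active. So $\M[B]$ is feasible, and it is ex-post IR by construction. Let $\alpha_i(t_i)$ be the probability under $\Dhat_{|t_i}$ that agent $i$ is inactive.

\begin{lemma}\label{lem:ext}
Let $\kappa\ge0$, and suppose that the veto gains of $\M$ under $\D$ satisfy $G_i(t_i,z)\le-\kappa$ whenever $z\ne t_i$. Then in $\M[B]$, under $\Dhat$, every veto gain of a type $t_i\in B_i$ is at most $0$, and every veto gain of a type $t_i\notin B_i$ is at most
\[
\big(4H\beta_i(t_i)+2H\alpha_i(t_i)-\kappa\big)^+ .
\]
\end{lemma}

\begin{proof}
Whether an agent is active does not depend on her own report. So the truthful interim utility of $t_i$ is $F_i(t_i,\tau_i(t_i))$, and reporting $s_i$ with the option to leave yields at most $F_i(t_i,\tau_i(s_i))$. For $t_i\in B_i$, the claim follows from the choice of $\tau_i$.

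Let $t_i\notin B_i$ and $z=\tau_i(s_i)$. If $z=t_i$, the gain is at most $0$. Otherwise define
\[
g(t_{-i})=u_i(t_i;z,t_{-i})^+-u_i(t_i;t_i,t_{-i})\in[-2H,2H]
\]
on $\prod_{j\ne i}\T_j(\D)$, and set $g=0$ elsewhere. By Lemma~\ref{lem:tv}(a),
\[
F_i(t_i,z)-F_i(t_i,t_i)\le\E_{\Dhat_{|t_i}}[g]+2H\alpha_i(t_i)\le\E_{\D_{|t_i}}[g]+4H\beta_i(t_i)+2H\alpha_i(t_i).
\]
Finally, $\E_{\D_{|t_i}}[g]=G_i(t_i,z)\le-\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
\emph{Upper bound.} Fix $\delta\in(0,1)$. For $0<\xi\le\delta$, take $\Dhat$ from Lemma~\ref{lem:twins}. Restricting an optimal mechanism for $\Dhat$ and applying Lemma~\ref{lem:tv}(a) gives
\[
\OPT^\eps(\Dhat)\le\VOPT^{2\eps+(12H+2)\xi}(\D)+V\xi .
\]
Let $\xi\to0$ and use right-continuity.

\emph{Lower bound.} We first make incentives strict. View valuations as vectors indexed by bundles, and let $c=1/(2Hn2^m)$. At reports $s$, the mechanism $\M^0$ chooses an agent $i$ and a bundle $S$ uniformly, and gives $S$ to $i$ with probability $s_i(S)/H$. It charges every agent $j$ the amount $c\|s_j\|_2^2-H/2\in[-H/2,0]$. The utility of type $t_i$ is
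\[
2c\langle t_i,s_i\rangle-c\|s_i\|_2^2+H/2=H/2+c\|t_i\|_2^2-c\|t_i-s_i\|_2^2 .
\]
It is nonnegative, because payments are nonpositive. So the veto gains of $\M^0$ equal $-c\|t_i-s_i\|_2^2$.

Let $\M^*$ attain $\VOPT(\D)$, fix $\eta\in(0,1)$, and put $\M=(1-\eta)\M^*+\eta\M^0$. This mechanism is ex-post IR, and $\Ocal(\M,\D)\ge\VOPT(\D)-\eta V$ by concavity. Since veto gains are convex and $\T(\D)$ is finite, $\M$ satisfies the hypothesis of Lemma~\ref{lem:ext} for some $\kappa>0$.

Let $\TV\D\Dhat\le\delta<\mu(\D)$, so that $\T(\D)\subseteq\T(\Dhat)$. Take $B_i=\T_i(\Dhat)\setminus\T_i(\D)$. For $t_i\in\T_i(\D)$, being inactive has probability zero under $\D_{|t_i}$. Hence $\alpha_i(t_i)\le\beta_i(t_i)\le2\delta/\mu(\D)$. Once $12H\delta/\mu(\D)\le\kappa$, Lemma~\ref{lem:ext} shows that $\M[B]$ is VIC, and thus BIC, for $\Dhat$. It agrees with $\M$ on $\T(\D)$, so
\[
\OPT^\eps(\Dhat)\ge\VOPT(\D)-\eta V-\delta V .
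\]
Let $\delta\to0$ and then $\eta\to0$. The last statement of the theorem follows from right-continuity of $\VOPT^\eps(\D)$ at $\eps=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cont}]
Let $\TV\D\Dhat\le\delta<\mu(\D)$. By Lemma~\ref{lem:tv}, a BIC mechanism for $\Dhat$ restricts to a $(12H\delta/\mu(\D))$-BIC mechanism for $\D$. So $\OPT(\Dhat)\le\OPT^{12H\delta/\mu(\D)}(\D)+V\delta$, and $\OPT$ is upper semicontinuous at $\D$. By Theorem~\ref{thm:char}, it is lower semicontinuous at $\D$ exactly when $\VOPT(\D)=\OPT(\D)$. The claim follows because $\VOPT(\D)$ is attained.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $B_i^1=\{t_i\in\T_i(\Dhat):\beta_i(t_i)>1/L\}$. This set contains $\T_i(\Dhat)\setminus\T_i(\D)$. Given $B^k=(B_1^k,\dots,B_n^k)$, let $\alpha_i^k$ denote the probabilities of being inactive in $\M[B^k]$, and define
\[
B_i^{k+1}=B_i^k\cup\{t_i\in\T_i(\Dhat):\alpha_i^k(t_i)>1/L\}.
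\]
Put $b_k=\sum_i\Dhat_i(B_i^k)$. By Lemma~\ref{lem:tv}(b) and Markov's inequality, $b_1\le2nL\delta$. Since $\E_{\Dhat_i}[\alpha_i^k]\le b_k$, Markov's inequality also gives $b_{k+1}\le(1+nL)b_k$. Hence $b_L\le(2nL)^L\delta$.

Let $\Mhat=\frac1L\sum_{k=1}^L\M[B^k]$, which is ex-post IR. Fix a type $t_i$ and apply Lemma~\ref{lem:ext} with $\kappa=0$. Her veto gains in $\M[B^k]$ are at most $0$ if $t_i\in B_i^k$, and at most $6H/L$ if $t_i\notin B_i^{k+1}$. The sets are nested, so at most one index $k$ is in neither case, and for that index the gains are at most $2H$. By convexity, her veto gains in $\Mhat$ are at most $6H/L+2H/L=8H/L$.

If $t_i\notin B_i^L$ for all $i$, then $t\in\T(\D)$ and $\Mhat(t)=\M(t)$. This event has probability at least $1-b_L$ under $\Dhat$. Let $f(t)=\Ocal(t,\M(t))$ on $\T(\D)$, and extend $f$ by any constant in the range of $\Ocal$. Then
\[
\Ocal(\Mhat,\Dhat)\ge\E_{\Dhat}[f]-Vb_L\ge\Ocal(\M,\D)-V\delta-Vb_L. \qedhere
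\]
\end{proof}

\section{Proofs missing from Section~\ref{sec:apps}}\label{app:apps}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The priors.} Let $K=2^r$, so that $h=2^K$, and let $\sigma=1/((K+2)h)$. Agent 1 has types $k=0,1,\dots,K$, with values $v_k=2^k$. Put $f_k=2^{-k}$ for $1\le k<K$, and $f_K=2^{1-K}$. Type $0$ has probability $\delta$, and type $k\ge1$ has probability $(1-\delta)f_k$. Note that
\begin{equation}\label{eq:tails}
\sum_{k>j}f_k=2^{-j}\quad(1\le j<K),
\qquad\text{and hence}\qquad
\sum_{k=1}^K(k-1)f_k\le1 .
\end{equation}
Agent 2 has $K+1$ distinct values in $[1,2]$, which we label by signals $a\in\{*,1,\dots,K\}$. In both priors, type $k\ge1$ of agent 1 has the belief
\[
\nu_k(k)=2\sigma,\qquad\nu_k(j)=\sigma\quad(j\in[K]\setminus\{k\}),\qquad\nu_k(*)=1-(K+1)\sigma\ge\sigma .
\]
Under $\D_\delta$, type $0$ gives probability $\sigma$ to each signal in $[K]$ and the rest to $*$. Under $\Dhat_\delta$, her belief is uniform on all $K+1$ signals. The priors differ only on type $0$, so their distance is at most $\delta$. Let $\D_0$ be the prior obtained by setting $\delta=0$.

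\medskip
\emph{High revenue under $\D_\delta$ and $\D_0$.} Agent 2, and type $0$ of agent 1, get nothing and pay nothing. For $k\ge1$, let
\[
x_k=\frac{K+k}{2K}\in\big[\tfrac12,1\big],\qquad P_k=\frac{r\,v_k}{2K}\le v_kx_k .
\]
On report $k\ge1$, agent 1 wins with probability $x_k$ and is charged $v_kx_k$. If the signal is $k$, she also receives a rebate of $(v_kx_k-P_k)/(2\sigma)$. This mechanism is ex-post IR, and its payments have absolute value at most $h/(2\sigma)\le h^3$.

A truthful type $k\ge1$ pays $P_k$ in expectation. A type $k\ge0$ who reports $j\notin\{0,k\}$ receives the rebate with probability $\sigma$, so she pays at least $v_jx_j/2$ in expectation. If $j>k$, then $v_k\le v_j/2$ and her utility is nonpositive. If $j=k-d$ with $d\ge1$, her utility is at most
\[
v_kx_j-\frac{v_j}4=v_kx_k-\frac{v_k}{2K}\big(d+2^{r-d-1}\big)\le v_kx_k-P_k .
\]
The last step applies $2^{y-1}\ge y$, valid for all integers $y$, to $y=r-d$. Reporting $0$ gives utility zero. So the mechanism is BIC for $\D_\delta$, including when $\delta=0$. Since $f_kv_k\ge1$ for all $k\ge1$, its revenue is $(1-\delta)\sum_kf_kP_k\ge(1-\delta)r/2$.

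\medskip
\emph{Low revenue under $\Dhat_\delta$.} Take any mechanism that is ex-post IR and $\eps$-BIC for $\Dhat_\delta$. Let $x_k(a)$ and $u_k(a)\ge0$ be the winning probability and truthful utility of agent 1 at the profile $(k,a)$. Let $X_k$ and $U_k$ be their expectations under the belief of type $k$.

Fix $1\le k<K$. By reporting $k$, type $0$ gets at least $u_k(a)-h$ at each signal $a$. Thus
\[
U_0\ge\frac{u_k(k)}{K+1}-h-\eps .
\]
By reporting $0$, type $1$ gets at least $u_0(a)\ge0$ at each signal, and $\nu_1(a)\ge\sigma$. Thus $U_1\ge\sigma(K+1)U_0-\eps$. Together these give
\begin{equation}\label{eq:rebate}
\sigma u_k(k)\le U_1+\eps+\sigma(K+1)(h+\eps).
\end{equation}

By reporting $k$, type $k+1$ gets $u_k(a)+v_kx_k(a)\ge0$ at signal $a$. We have $\nu_{k+1}(a)\ge\nu_k(a)$ for $a\ne k$, and $\nu_{k+1}(k)=\nu_k(k)-\sigma$. Therefore
\[
U_{k+1}\ge U_k+v_kX_k-\sigma\big(u_k(k)+h\big)-\eps\ge U_k+v_kX_k-(U_1+1+3\eps),
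\]
where the second step uses~\eqref{eq:rebate}, $\sigma(K+2)h=1$ and $\sigma(K+1)\le1$. By induction, for $1\le k\le K$,
\[
U_k\ge U_1+\sum_{j=1}^{k-1}v_jX_j-(k-1)(U_1+1+3\eps).
\]
Average with weights $f_k$. By~\eqref{eq:tails} and $U_1\ge0$,
\[
\sum_{k=1}^Kf_kU_k\ge\sum_{j=1}^{K-1}X_j-1-3\eps .
\]
Also $\sum_{k=1}^Kf_kv_kX_k=\sum_{j=1}^{K-1}X_j+2X_K$. So, conditional on $k\ge1$, agent 1 pays at most $2X_K+1+3\eps\le3+3\eps$ in expectation. By ex-post IR, type $0$ pays at most $1$ and agent 2 pays at most $2$. The total revenue is at most $5+3\eps$.

Finally, $\TV{\D_0}{\Dhat_\delta}\le\delta$ for every $\delta\in(0,1)$. Theorem~\ref{thm:char}, with $\T_i=[1,h]$, gives $\VRev(\D_0)\le5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $R=\VRev(\D)$, and let $t_{(2)}$ be the second-highest value (zero if $n=1$). The second-price auction and anonymous posted prices are DSIC and ex-post IR, so they are VIC. Hence
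\[
R\ge\E[t_{(2)}]\qquad\text{and}\qquad R\ge z\Pr[\max_it_i\ge z]\quad\text{for all }z>0 .
\]
In particular, $R>0$. If values lie in $[1,h]$, then $R\ge1$ and $W\le1+\int_1^h(R/z)\,dz\le(1+\ln h)R$, which is the second claim.

Let $\Gamma=W/R\ge1$ and $\ell=\lceil\log_2(4\Gamma)\rceil\le3+\log_2\Gamma$. It suffices to prove $\Rev(\D)\le(2+4\ell)R$.

\medskip
\emph{Decomposing the revenue.} Fix an optimal ex-post IR and BIC mechanism, with winning probabilities $x_i$ and interim utilities $U_i\ge0$. Let $y_i=\max_{j\ne i}t_j$ (zero if $n=1$), and define
\[
S_i(v)=\E\big[x_i(v,t_{-i})(v-y_i)^+\mid t_i=v\big].
\]
We have $t_i=\min\{t_i,y_i\}+(t_i-y_i)^+$, $\min\{t_i,y_i\}\le t_{(2)}$ and $\sum_ix_i\le1$. It follows that
\begin{equation}\label{eq:decomp}
\Rev(\D)\le R+\sum_i\E\big[S_i(t_i)-U_i(t_i)\big],
\qquad\sum_i\E[S_i(t_i)]\le W .
\end{equation}
Call a type $v$ of agent $i$ \emph{profitable} if $S_i(v)-U_i(v)>S_i(v)/\Gamma$. The other types contribute at most $W/\Gamma=R$ to the first sum in~\eqref{eq:decomp}. A profitable type has $S_i(v)>0$ and $v>0$, and for such a type we define
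\[
X_i(v)=\frac{S_i(v)}v,\qquad\pi_i(v)=\frac{S_i(v)-U_i(v)}{X_i(v)}\in\Big(\frac v\Gamma,\,v\Big].
\]
Then $U_i(v)=X_i(v)(v-\pi_i(v))$. Let $\rho_i(v)$ be the integer power of two in $(\pi_i(v)/4,\pi_i(v)/2]$. Partition the profitable types of all agents into $\ell$ classes according to $\log_2\rho_i(v)\bmod\ell$. We show that each class contributes at most $4R$ to the first sum in~\eqref{eq:decomp}, which completes the proof.

\medskip
\emph{A VIC mechanism for one class.} The \emph{options} of agent $i$ are her types $w$ in the class. Option $w$ offers the item with probability $x_i(w,t_{-i})$, at the price $\max\{y_i,\rho_i(w)\}$ per unit of probability. To a type $v$ who may decline after seeing $t_{-i}$, this option is worth
\[
\Phi_i(v,w)=\E\big[x_i(w,t_{-i})\,(v-\max\{y_i,\rho_i(w)\})^+\mid t_i=v\big].
\]
On report $v$, the new mechanism selects an option $w$ that maximizes $\Phi_i(v,w)$, and it carries out the sale exactly when $v>\max\{y_i,\rho_i(w)\}$. An agent with no options gets nothing and pays nothing.

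Only a strictly highest bidder can buy, so the mechanism is feasible. It is ex-post IR, and its payments lie in $[0,H]$. A truthful type $v$ gets $\max_w\Phi_i(v,w)$. A misreport selects some option $w'$, and yields at most $\Phi_i(v,w')$ even with the right to leave. So the mechanism is VIC, and its revenue is at most $R$.

\medskip
\emph{Its revenue.} Fix a type $v$ of agent $i$ in the class, and abbreviate $X=X_i(v)$, $\pi=\pi_i(v)$ and $\rho=\rho_i(v)$. Note that $0<2\rho\le\pi\le v$. For all $y\ge0$ we have $(v-\max\{y,\rho\})^+\ge(1-\rho/v)(v-y)^+$, as one checks separately for $y\ge\rho$ and $y<\rho$. Hence
\begin{equation}\label{eq:own}
\Phi_i(v,v)\ge(1-\rho/v)\,S_i(v)=X(v-\rho).
\end{equation}

Consider an option $w$ with $\rho_i(w)<\rho$. Since $w$ is in the same class, $\rho_i(w)\le2^{-\ell}\rho\le\rho/(4\Gamma)$. Thus $w<\Gamma\pi_i(w)<4\Gamma\rho_i(w)\le\rho$. Let $Z=\E[x_i(w,t_{-i})\mid t_i=v]$. By ex-post IR, the original mechanism charges report $w$ at most $w\,x_i(w,t_{-i})$. Its BIC constraint therefore gives
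\[
X(v-2\rho)\ge X(v-\pi)=U_i(v)\ge Z(v-w)\ge Z(v-\rho).
\]
It follows that
\[
\Phi_i(v,w)\le vZ\le X\,\frac{v(v-2\rho)}{v-\rho}<X(v-\rho).
\]
By~\eqref{eq:own}, such an option is not selected for $v$. So type $v$ always faces a unit price of at least $\rho$.

Let $X'$ be her interim winning probability in the new mechanism. Her utility is at most $X'(v-\rho)$, so~\eqref{eq:own} gives $X'\ge X$. Her expected payment is thus at least
\[
\rho X\ge\frac{\pi X}4=\frac{S_i(v)-U_i(v)}4 .
\]
Types outside the class make nonnegative payments. Hence the class contributes at most $4R$, as required.
\end{proof}

\end{document}
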